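# An exact condition for the irrelevance of strategic neutrality in household encouragement designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In household experiments, each member's decision to enroll may depend on what the others do. Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025) prove that ruling out this dependence leaves sharp bounds on fixed-allocation effects unchanged, provided the model satisfies a closure condition. Closure fails under monotone offers, individualized offer responses, and symmetric games. We replace it with a weaker condition, linear closure, which is necessary and sufficient for neutrality to be irrelevant whenever the data do not refute it, whatever outcomes are recorded. The criterion applies to any pair of nested type restrictions and can be checked in polynomial time, whereas the same question for a single average effect is coNP-hard. It yields the complete list of take-up restrictions that carry no information about the joint distribution of potential outcomes. We illustrate the results by classifying 24 models of a couple's take-up.

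## 1 Introduction

Many experiments randomize offers among people who live together, such as bank vouchers for spouses (Dupas, Keats and Robinson, 2019) or appeals to vote (Nickerson, 2008). Analyses often assume that no one's take-up responds to anyone else's. Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025), henceforth AMSS, call this *strong strategic neutrality* (SSN). Their Theorem 2 shows that SSN does not change the identified set of any fixed-allocation estimand, meaning the mean of any function of the potential outcomes.

That theorem requires *closure*: along with each strategic household, the model must contain a neutral one with the same potential outcomes and the same choices under all offers. Standard assumptions that compare games across offers violate this requirement. One example is the assumption that an offer never discourages its recipient.

We find the exact condition. Theorem 1 weakens closure in two ways. Households whose presence would refute SSN need no neutral counterpart. For the remaining households, behavior may be recombined linearly across experimental arms before a counterpart is found. No further weakening is possible: if this *linear closure* fails, we construct an outcome, an estimand, and data compatible with SSN for which SSN strictly tightens the bounds.

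The positive half covers models outside the reach of the earlier theorem, including symmetric coordination games between spouses. The converse lets us list all take-up restrictions that are irrelevant relative to the unrestricted model (Theorem 3). Both statements concern a whole class of estimands, as the AMSS theorem does. For one prespecified effect, linear closure is sufficient but need not be necessary, and no polynomial-time criterion exists unless P = NP (Theorem 2).

**Related Literature.** Comparing bounds only on data that both models can generate goes back to Balke and Pearl (1997). Bai et al. (2024) show that a generalized monotonicity condition has no identifying power for average effects in this sense. Kamat (2019) shows that the monotonicity condition of Imbens and Angrist (1994) can tighten bounds on the joint distribution of binary potential outcomes. Theorem 3 settles whether such tightening can occur for every restriction on response types.

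Closest to our question, Bai, Shaikh and Vytlacil (2026) compute the identifying power of a restriction for a given parameter and given supports. They solve a linear program for each affine piece of the smaller model's bounds. Our criterion decides all estimands and outcome supports at once, without deriving any bounds. Goff (2024) gives an exact condition with unrestricted outcomes for the different problem of point identification.

Our proof borrows two ideas. Separation turns the absence of a linear map into a test function, as in Blackwell's (1953) comparison of experiments. Averaging over a common shift reduces a nonlinear problem to a linear one, as in Lindenstrauss (1964).

Section 2 sets out the framework and Section 3 gives the main result. Section 4 classifies take-up restrictions, Section 5 treats specific games, and Section 6 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

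### 2.1 Household Types

We use the AMSS model in condensed notation. A household has $N$ members. Individual outcomes, actions and offers lie in finite sets $\mathcal Y,\mathcal D,\mathcal Z$, with $|\mathcal D|\ge2$. An *arm* is a vector $z\in\mathcal Z^N$, and there are $Q$ arms. An *allocation* is a vector $a\in\mathcal A=\mathcal D^N$.

A type $t\in\mathcal T$ consists of an outcome schedule $Y^t:\mathcal A\to\mathcal Y^N$, best responses $B_i^t(z,a_{-i})$, and a *path* $D^t:\mathcal Z^N\to\mathcal A$. The path selects a Nash equilibrium in each arm:
$$D_i^t(z)=B_i^t(z,D^t_{-i}(z))\qquad\text{for all } i,z .$$

**Assumption 1 (Randomized Offers).** *The arm $Z$ is independent of the type $T$ and has full support. The researcher observes $Z$, $D^T(Z)$ and $Y^T(D^T(Z))$.*

A type is *neutral* if no $B_i^t$ depends on $a_{-i}$. Let $\varphi(t)$ be the unique neutral type with the same schedule and path as $t$. We compare a *model* $\mathcal T^*\subseteq\mathcal T$ with a nonempty *submodel* $\mathcal T_0\subseteq\mathcal T^*$. The leading case is the *SSN submodel*, which consists of the neutral types in $\mathcal T^*$. The closure condition of AMSS is $\varphi(\mathcal T^*)\subseteq\mathcal T^*$.

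A *take-up restriction* constrains only best responses and paths. With ordered offers and actions, common examples are:

- **MON** (monotone offers): $B_i$ is nondecreasing in $z_i$.
- **IOR** (individualized offer responses): $B_i$ does not depend on $z_{-i}$.
- **SUP** and **SUB**: $B_i$ is nondecreasing, respectively nonincreasing, in $a_{-i}$.
- **SYM** (equivariant symmetry, $N=2$): $B_1((z_1,z_2),d)=B_2((z_2,z_1),d)$.

With two members and binary actions, a *coordinating couple* has $B_i=a_{-i}$ in every arm. It satisfies MON, IOR, SUP and SYM, and may select $00$ or $11$ separately in each arm. Its counterpart $\varphi(t)$ can violate each of MON, IOR and SYM, so each of these destroys closure.

### 2.2 Parameters of Interest $(\theta)$

A class of estimands is described by a *feature* $\kappa$, any function on $\mathcal T^*$ from which the schedule $Y^t$ can be recovered. The choice $\kappa(t)=Y^t$ gives the fixed-allocation estimands. Adding selected best responses to $\kappa$ gives a class containing the corresponding offer-mediated effects.

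An experiment usually records several outcomes. We therefore allow an *additional outcome* with finite support $\mathcal W$ and an unrestricted schedule $W:\mathcal A\to\mathcal W$. The arm is independent of $(T,W)$, and $W(D^T(Z))$ is observed. Estimands take the form
$$\theta=\mathbb E[\theta(\kappa(T),W)] .$$
The AMSS setting is $|\mathcal W|=1$. Under a take-up restriction, adding $W$ amounts to enlarging $\mathcal Y$.

### 2.3 Set Identification

A *cell* is a pair $c=(y,a)\in\mathcal Y^N\times\mathcal A$. The vector $x_c(t)\in\{0,1\}^Q$ marks the arms in which type $t$ is observed in that cell:
$$x_c(t)_z=1\{D^t(z)=a,\ Y^t(a)=y\}.$$
Write $x(t)=(x_c(t))_c$ and $x(\pi)=\sum_t\pi(t)x(t)$ for a distribution $\pi$. The data $p$ consist of the vectors
$$p_{c,w}=\mathbb E\big[x_c(T)\,1\{W(a)=w\}\big]\in\mathbb R^Q,\qquad c=(y,a),\ w\in\mathcal W .$$
The identified set $\Theta(\mathcal T^*,p)$ collects the values of $\theta$ over all laws of $(T,W)$ that generate $p$ and have $T\in\mathcal T^*$. The data *refute* the submodel if $\Theta(\mathcal T_0,p)=\varnothing$.

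## 3 When is Strong Strategic Neutrality irrelevant?

Closure cannot be weakened if the identified sets must agree at every $p$. Indeed, let $p=x(t)$ and let $\theta$ be the probability of the schedule $Y^t$. The value one is attainable under SSN only if $\varphi(t)\in\mathcal T^*$. Beyond closure, we must therefore distinguish tightening a bound from refuting an assumption.

**Definition 1 (Irrelevance unless Refuted).** *The submodel is irrelevant unless refuted for $\kappa$ if $\Theta(\mathcal T_0,p)=\Theta(\mathcal T^*,p)$ for every finite $\mathcal W$, every estimand $\mathbb E[\theta(\kappa(T),W)]$, and every $p$ that does not refute the submodel.*

**Definition 2 (Viable Types).** *A type $t\in\mathcal T^*$ is viable if there are $\pi\in\Delta(\mathcal T^*)$ and $\pi_0\in\Delta(\mathcal T_0)$ with $\pi(t)>0$ and $x(\pi)=x(\pi_0)$.*

Every type in $\mathcal T_0$ is viable. Define
$$V_c=\operatorname{span}\{x_c(u):u\in\mathcal T_0\},\qquad \mathcal U(t)=\{u\in\mathcal T_0:\kappa(u)=\kappa(t)\}.$$

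**Assumption 2 (Linear Closure).** *There are $Q\times Q$ matrices $L_c$, with $L_cv=v$ for all $v\in V_c$, such that every viable type $t$ satisfies*
$$\big(L_cx_c(t)\big)_c\in\operatorname{conv}\{x(u):u\in\mathcal U(t)\}.\tag{1}$$

The matrix $L_c$ recombines the arms within one cell. It is the same for all types and may have negative entries.

**Example 1 (Symmetric Coordination).** Take a couple with binary offers and actions, impose SYM and SUP, and let $\kappa(t)=Y^t$. If the spouses act differently in some arm, SUP makes both best responses in that arm constant. By SYM this cannot happen in arms $00$ or $11$. If it happens in one of the arms $10$ and $01$, the other shows the mirror-image allocation.

For cells with allocation $00$ or $11$, let $L_c$ overwrite the entry for arm $01$ with the entry for arm $10$. For other cells let $L_c=I$. These matrices fix every neutral type in the model. They send $x(t)$ to $x(u)$, where $u$ is the neutral type with the same schedule whose path follows $D^t$, except that arm $01$ mirrors arm $10$. This $u$ satisfies SYM. Hence the SSN submodel satisfies linear closure, although closure fails.

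**Theorem 1 (Exact Condition for Irrelevance).** *Let Assumption 1 hold. Fix any model $\mathcal T^*$, submodel $\mathcal T_0$ and feature $\kappa$. The submodel is irrelevant unless refuted for $\kappa$ if and only if linear closure holds. More precisely:*

*(i) Under linear closure, take any law in the model whose data do not refute the submodel. Some law in the submodel has the same data and the same distribution of $(\kappa(T),W)$.*

*(ii) If linear closure fails, there are a finite $\mathcal W$ and an estimand whose lower bound is strictly higher in the submodel. This holds on a nonempty relatively open subset of the data that do not refute the submodel.*

*(iii) Given the list of types with their vectors $x(t)$ and features $\kappa(t)$, linear closure can be decided in polynomial time.*

To recover Theorem 2 of AMSS, take the SSN submodel and $\kappa(t)=Y^t$. Closure gives (1) with $L_c=I$, and it ensures that the model and submodel generate the same data.

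Part (i) preserves the entire distribution of $(\kappa(T),W)$. It therefore also covers nonlinear parameters such as quantiles, and it survives any further restriction on that distribution.

When the neutral types are varied enough, the criterion simplifies and no additional outcome is needed.

**Corollary 1 (Spanning Models).** *Let $\mathcal T_0$ be the SSN submodel and suppose $V_c=\mathbb R^Q$ for all $c$.*

*(i) Linear closure holds if and only if $\varphi(t)\in\mathcal T^*$ and $\kappa(\varphi(t))=\kappa(t)$ for every viable $t$.*

*(ii) If the model is a take-up restriction, $\kappa(t)=Y^t$, and $|\mathcal Y|\ge|\mathcal D|$, then Theorem 1(ii) holds with $|\mathcal W|=1$.*

The unrestricted model satisfies the spanning condition, and all of its types are viable. There, the pair $(Y^t,D^t)$ is the finest feature for which SSN is irrelevant.

**A single effect.** One might expect the question to be easier for one prespecified estimand. The next result shows that it is harder.

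**Theorem 2 (Hardness for One Effect).** *Let $N=2$, let actions be binary, and let $|\mathcal W|=1$. Given a model as a list of types, it is coNP-hard to decide whether SSN leaves the identified set of the average direct effect $\mathbb E[Y_1(10)-Y_1(00)]$ unchanged at all data that do not refute SSN.*

## 4 Which take-up restrictions have no identifying power?

Theorem 1 does not require the submodel to be neutral. Now let the model be unrestricted, let the submodel be any take-up restriction, and let $\mathcal G$ be the set of paths it permits. Call an allocation $a$ *forced* if there is an arm $z_a$ with $g(z_a)=a$ for all $g\in\mathcal G$.

**Theorem 3 (All Irrelevant Take-up Restrictions).** *A take-up restriction leaves the identified set of every fixed-allocation estimand unchanged, for every finite $\mathcal Y$ and all data that do not refute it, if and only if $\mathcal G$ is the solution set of a list of conditions of the following kinds:*

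- *(M) Menus: $g(z)$ belongs to a given subset of $\mathcal A$.*
- *(E) Equal arms: $g(z)=g(z')$.*
- *(O) Opposite arms: $\{g(z),g(z')\}=\{a,b\}$, where $a\ne b$ are both forced.*

SSN, SUP and SUB each permit every path, so they correspond to the empty list. One-sided noncompliance is a menu condition. Conditions of kind (O) arise only when at least two arms have deterministic take-up.

Every other restriction has identifying power for some fixed-allocation estimand. With $N=1$, the theorem covers every instrumental variable model with finitely many treatments and instrument values. For instance, the three paths permitted by Imbens–Angrist monotonicity are not of the stated form, in agreement with Kamat (2019).

## 5 Illustration

We return to the SSN submodel and fixed-allocation estimands. We begin with households of any size.

**Proposition 1 (Irrelevance without Closure).** *SSN is irrelevant unless refuted in each of the following models.*

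*(i) Best responses depend on the arm only through a given index $\tau(z)$, such as the number of vouchers. Equilibrium selection is arbitrary, and SUP or SUB may also be imposed.*

*(ii) MON, IOR and SUP hold, and each household always selects the least equilibrium or always selects the greatest.*

Closure generally fails in both. In (i), a coordinating couple may act differently in two arms with the same index. In (ii), one member may follow her own offer while another copies her action.

Next consider a couple with binary offers, actions and outcomes, as in the application of AMSS. Combining the restrictions of Section 2.1 gives 24 models. We omit the combination of SUP and SUB, which is SSN itself.

**Proposition 2 (Models of a Couple).** *The effect of adding SSN is as shown in Table 1.*

| Maintained | Neither SUP nor SUB | SUP | SUB |
|---|---|---|---|
| Nothing | closed | closed | closed |
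| SYM | tightens | **irrelevant** | tightens |
| MON | tightens | tightens | tightens |
| IOR | tightens | tightens | tightens |
| MON, SYM | tightens | tightens | tightens |
| IOR, SYM | tightens | tightens | **irrelevant** |
| MON, IOR | averages only | averages only | averages only |
| MON, IOR, SYM | averages only | averages only | **irrelevant** |

*Table 1. "Closed": the AMSS theorem applies. "Irrelevant": closure fails but linear closure holds. "Averages only": SSN is irrelevant for average effects but not for all fixed-allocation estimands. "Tightens": SSN can tighten the bounds on the average indirect effect $\mathrm{AIE}=\mathbb E[Y_1(01)-Y_1(00)]$. All entries refer to data that do not refute SSN.*

The positive half of "averages only" is an instance of the result of Bai et al. (2024). AMSS report that monotonicity does not move the bounds in their Kenyan data, where noncompliance is one-sided. This does not extend to two-sided noncompliance. Appendix B gives data for which MON permits $\mathrm{AIE}=1/3$, while MON and SSN together imply $\mathrm{AIE}\le0$.

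## 6 Conclusion

Whether strategic take-up can be assumed away depends on what else is assumed. Linear closure is exactly the condition under which doing so can lead to refutation but never to tighter bounds, whatever outcomes are recorded. It can be verified before any data are collected. When it holds and SSN is not refuted, the smaller neutral program gives sharp bounds for the strategic model.

# Appendix

## A Proofs of Main Results

For a function $v:\mathcal A\to\mathbb R^Q$, define
$$S(t,v)=\sum_z v_z(D^t(z)),\qquad H(t,v)=\max_{u\in\mathcal U(t)}S(u,v),\qquad \Phi=S-H,$$
with $H=0$ when $\mathcal U(t)$ is empty. The function $H$ depends on $t$ only through $\kappa(t)$, and $\Phi\le0$ on $\mathcal T_0$.

Suppose $\mathcal U(t)\neq\varnothing$. Adding the same vector to every $v(a)$ then leaves $\Phi(t,v)$ unchanged. In particular, $\Phi(t,v)=0$ for constant $v$. Moreover,
$$|\Phi(t,v)-\Phi(t,v')|\le2\sum_a\|v(a)-v'(a)\|_1.\tag{A.1}$$

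**Lemma 1 (Witness).** *Let $\ell:\mathcal W\to\mathbb R^Q$. Let $\mu^1$ be a law of $(T,W)$ in the model, with data $p^1$ and type marginal $\pi$. Suppose that*

*(a) $x(\pi)=x(\pi_0)$ for some $\pi_0\in\Delta(\mathcal T_0)$;*

*(b) $p^1_{c,w}\in V_c$ for all $c,w$;*

*(c) $\mathbb E_{\mu^1}\Phi(T,\ell\circ W)>0$.*

*Then the submodel strictly raises the lower bound on $\mathbb E H(T,\ell\circ W)$ at some data that do not refute it.*

**Proof.** Define an auxiliary law $\bar\mu$ as follows. The type is uniform on $\mathcal T_0$, and $W$ is a constant schedule whose value is independent of the type and uniform on $\mathcal W$. Let $p$ be the data generated by $\mu=(1-\eta)\bar\mu+\eta\mu^1$.

We first show that $p$ does not refute the submodel for small $\eta>0$. For each $c$, choose signed weights $\beta_{c,w}$ on $\mathcal T_0$ with
$$\sum_u\beta_{c,w}(u)x_c(u)=p^1_{c,w},\qquad \sum_w\beta_{c,w}=\pi_0 .$$
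By (b), the first equation can be solved for all $w$ but one. Define the remaining weights by the second equation. They satisfy the first as well, since $\sum_wp^1_{c,w}=x_c(\pi_0)$ by (a).

For small $\eta$, all the numbers
$$q_{c,w}(u)=\frac{1-\eta}{|\mathcal T_0||\mathcal W|}+\eta\,\beta_{c,w}(u)$$
are positive. Their sum over $w$ is $q(u)=(1-\eta)/|\mathcal T_0|+\eta\pi_0(u)$, which does not depend on $c$.

Draw $U\sim q$. Given $U=u$, draw the $W(a)$ independently, with probabilities $q_{c,w}(u)/q(u)$ for $c=(Y^u(a),a)$. Since $x_{(y,a)}(u)=0$ unless $y=Y^u(a)$, the resulting data are $\sum_uq_{c,w}(u)x_c(u)=p_{c,w}$. Thus the submodel generates $p$.

Every law generating $p$ has
$$\mathbb E S(T,\ell\circ W)=\sum_{c,w}\ell(w)\cdot p_{c,w}=:s .$$
In the submodel $\Phi\le0$, so $\mathbb EH\ge s$. Under $\bar\mu$ we have $\Phi=0$. Hence $\mathbb E_\mu H=s-\eta\,\mathbb E_{\mu^1}\Phi<s$. ∎

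**Lemma 2 (Affine Labels).** *Fix an integer $J\ge1$ and $\varepsilon>0$. There are a finitely supported random vector $\xi\in\mathbb Z^Q$ and a map $f:\mathbb Z^Q\to\mathbb Z^Q$ with finite range such that, for $\lambda\in\{-J,\dots,J\}^Q$:*

*(a) each probability $\mathbb P(f(\xi+\lambda)=w)$ is an affine function of $\lambda$;*

*(b) $\mathbb E\|f(\xi+\lambda)-\xi-\lambda\|_1\le\varepsilon$.*

**Proof.** Let the coordinates of $\xi$ be independent and uniform on $\{-n-J,\dots,n+J\}$, and put $m=2n+2J+1$. Call a coordinate of $v$ *outside* if its absolute value exceeds $n$. Define $f$ by three cases:

- If no coordinate is outside, $f(v)=v$.
- If exactly one is outside, $f$ replaces it by $\pm(n+1)$, keeping its sign.
- If at least two are outside, $f(v)=0$.

The variable $\xi_z+\lambda_z$ takes each value in $\{-n,\dots,n\}$ with probability $1/m$. It exceeds $n$ with probability $(J+\lambda_z)/m$ and lies below $-n$ with probability $(J-\lambda_z)/m$. It is therefore outside with probability $2J/m$, whatever $\lambda$ is. A label $w$ in the range of $f$ with $w_z=\pm(n+1)$ has probability $(J\pm\lambda_z)m^{-Q}$. Every other label has a probability free of $\lambda$. This proves (a).

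Exactly one coordinate is outside with probability at most $2JQ/m$, and the error is then at most $2J$. At least two are outside with probability at most $2J^2Q^2/m^2$, and the error is then at most $Qm$. The expected error is thus at most $6J^2Q^3/m$. Taking $n$ large proves (b). ∎

**Proof of Theorem 1.**

*Part (i).* Let $(T,W)$ generate data $p$ that do not refute the submodel. Then $p_{c,w}\in V_c$ for all $c,w$. Summing the data over $w$ shows that $T$ is viable almost surely.

Given $(T,W)$, draw $U\in\mathcal U(T)$ using weights that represent the left side of (1) as a convex combination. Then $\kappa(U)=\kappa(T)$, and for each $c=(y,a)$,
$$\mathbb E\big[x_c(U)1\{W(a)=w\}\big]=\mathbb E\big[L_cx_c(T)1\{W(a)=w\}\big]=L_cp_{c,w}=p_{c,w}.$$
The law of $(U,W)$ has the required properties.

*Part (ii).* By linear programming duality, both lower bounds are continuous and piecewise affine on the data that do not refute the submodel. It suffices to find one such $p$ at which they differ.

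If $\mathcal U(t)=\varnothing$ for some viable $t$, use the estimand $-\mathbb P(\kappa(T)=\kappa(t))$ and the data in Definition 2. We may therefore assume that $\mathcal U(t)\ne\varnothing$ on the set $\mathcal F$ of viable types.

*Step 1: separation.* Failure of linear closure means that the affine space
$$\big\{(L_cx_c(t))_{c,\,t\in\mathcal F}:\ L_cv=v\text{ for all } c \text{ and } v\in V_c\big\}$$
is disjoint from the polytope $\prod_{t\in\mathcal F}\operatorname{conv}\{x(u):u\in\mathcal U(t)\}$. Both sets are rational polyhedra. Hence there are $\gamma_c(t)\in\mathbb Q^Q$ with
$$\sum_{t\in\mathcal F}\sum_c\gamma_c(t)\cdot L_cx_c(t)>\sum_{t\in\mathcal F}\max_{u\in\mathcal U(t)}\sum_c\gamma_c(t)\cdot x_c(u)\tag{A.2}$$
for all such matrices.

Fix $c$, an arm $z$ and a vector $\nu\perp V_c$. Take $L_c=I+\sigma e_z\nu^\top$ with $\sigma\in\mathbb R$, and take the identity for all other cells. The left side of (A.2) is affine in $\sigma$ and bounded below, so its slope is zero. Since $\nu$ was arbitrary,
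$$\sum_{t\in\mathcal F}\gamma_{c,z}(t)\,x_c(t)\in V_c.\tag{A.3}$$

*Step 2: normalization.* The pairs $(\pi,\pi_0)\in\Delta(\mathcal T^*)\times\Delta(\mathcal T_0)$ with $x(\pi)=x(\pi_0)$ form a rational polytope. Averaging its vertices gives a rational pair in which $\pi$ has support exactly $\mathcal F$. Set
$$\lambda^t(a)=M\,\gamma_{(Y^t(a),a)}(t)/\pi(t),$$
where the positive integer $M$ clears all denominators.

Recall that $x_{(y,a)}(t)=0$ unless $y=Y^t(a)$, and that all types in $\mathcal U(t)$ have schedule $Y^t$. Thus (A.3), and (A.2) with every $L_c=I$, become
$$\mathbb E_\pi\big[\lambda^T_z(a)\,x_c(T)\big]\in V_c\quad\text{for all } z \text{ and } c=(y,a),\tag{A.4}$$
$$\delta:=\mathbb E_\pi\Phi(T,\lambda^T)>0.\tag{A.5}$$

*Step 3: construction of the outcome.* Apply Lemma 2 with $J$ bounding all entries of the $\lambda^t(a)$ in absolute value, and with $\varepsilon<\delta/(2|\mathcal A|)$. Let $\mathcal W$ be the range of $f$ and let $\ell$ be the identity. Draw $T\sim\pi$ independently of $\xi$, and put
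$$W(a)=f(\xi+\lambda^T(a)),$$
using the same $\xi$ for every $a$. Call the resulting law $\mu^1$. It satisfies condition (a) of Lemma 1.

Write $\mathbb P(f(\xi+\lambda)=w)=\alpha_w+\zeta_w\cdot\lambda$. By (A.4),
$$p^1_{c,w}=\alpha_w\,x_c(\pi_0)+\sum_z\zeta_{w,z}\,\mathbb E_\pi\big[\lambda^T_z(a)x_c(T)\big]\in V_c,$$
which is condition (b). Shift invariance gives $\Phi(T,\xi+\lambda^T)=\Phi(T,\lambda^T)$. By (A.1) and (A.5),
$$\mathbb E_{\mu^1}\Phi(T,W)\ge\delta-2|\mathcal A|\varepsilon>0,$$
which is condition (c). Lemma 1 now gives the required data and estimand.

*Part (iii).* A type $t$ is viable if and only if the maximum of $\pi(t)$ over the polytope in Step 2 is positive. This is one linear program per type. Linear closure is then one system of linear equations and inequalities in the matrices $L_c$ and the convex weights in (1). All these programs have polynomial size. ∎

**Proof of Corollary 1.** (i) Spanning forces $L_c=I$. A zero-one vector is a convex combination of zero-one vectors only if it is one of them. So (1) says that $\mathcal U(t)$ contains a type with the schedule and path of $t$. That type is $\varphi(t)$.

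(ii) Consider the same take-up restriction with a one-point outcome set, and let the original outcome play the role of $W$. We may identify $\mathcal A$ with a subset of $\mathcal W=\mathcal Y^N$. Cells are now allocations, and spanning and viability are inherited. By (i), some viable $t$ has a path shared by no type in $\mathcal T_0$.

Take $\pi$ from Definition 2 and set $\ell_z(w)=1\{w=D^t(z)\}$. Draw $T\sim\pi$. Let $W(a)=a$ if $T=t$, and let $W$ be constant otherwise. In the first case $S=Q$ and $H\le Q-1$. In the second case $\Phi=0$. Condition (b) of Lemma 1 holds by spanning, so that lemma applies. ∎

**Proof of Theorem 2.** Deciding whether an unweighted graph has a cut with more than $k$ edges is NP-complete (Garey, Johnson and Stockmeyer, 1976). After adding isolated vertices, we may assume that the number $n$ of vertices is at least $k$ and at least the number of edges.

Create one arm for each vertex, and two arms $(e,i),(e,j)$ for each edge $e=\{i,j\}$. Choose $\mathcal Z$ just large enough to contain these arms in $\mathcal Z^2$. Each type plays $11$ in the arms specified below and $00$ elsewhere. All outcomes are zero except the never-observed $Y_1(10)$, which we call the *value*. The direct effect is the mean value. The model consists of the following types.

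- *Neutral types.* These play $11$ in all vertex arms or in none. Among edge arms, they play $11$ in none, in exactly one, or in the two arms of one edge. Their value is $n$ if they use exactly one edge arm, and either $0$ or $n$ otherwise.
- *Strategic types.* For each vertex $i$ and $s\in\{0,1\}$, there is a coordinating couple with value $k$. It plays $11$ in vertex arm $i$ and, if $s=1$, in all arms $(e,i)$.

Let $q_z$ be the probability of $11$ in arm $z$, and put
$$F=n\sum_{e=\{i,j\}}|q_{e,i}-q_{e,j}|.$$
If SSN is not refuted, its identified set is $[F,n]$. Indeed, types using exactly one edge arm have total mass at least $F/n$. This mass is attained by replacing equal masses of the two single-arm patterns of an edge with the two-arm and empty patterns. All remaining values can be set freely to $0$ or $n$.

Suppose every cut has at most $k$ edges, and take any law in the model that does not refute SSN. The probability $q_z$ is the same in all vertex arms. Hence the total strategic mass $\rho$ is split equally among vertices. Let $s_i\in[0,1]$ be the share with $s=1$ at vertex $i$. By the triangle inequality, $F$ is at most the neutral types' contribution to the mean value plus
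$$\rho\sum_{e=\{i,j\}}|s_i-s_j|.$$
This sum is convex in $(s_i)$, so it is maximized at a cut, and the display is at most $\rho k$. The mean value therefore lies in $[F,n]$, and SSN is irrelevant.

Suppose instead that some cut has more than $k$ edges, and let $(s_i)$ be its indicator. Put mass $1/n$ on each strategic type $(i,s_i)$. The mean value is $k$, while $F$ is the size of the cut. These data do not refute SSN. To reproduce them, give mass $1/n$ to each edge's pattern $(s_i,s_j)$ and the remaining mass to the empty pattern, and independently use all vertex arms with probability $1/n$. Thus SSN tightens the lower bound. ∎

**Proof of Theorem 3.** Apply Theorem 1 with a one-point $\mathcal Y$, letting $W$ serve as the outcome. This is equivalent to the stated problem, since any finite $W$ can be recorded as one member's outcome. Cells are now allocations, $\kappa$ is constant, and $x$ depends only on the path.

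Put $\mathcal A_z=\{g(z):g\in\mathcal G\}$. The viable paths are exactly those in $\prod_z\mathcal A_z$. Any other path uses an allocation that has probability zero in that arm under the submodel. Conversely, couple the arm marginals of the uniform law on $\mathcal G$ independently. This gives positive mass to every path in the product.

*Sufficiency.* We may take the menus in the list to be the sets $\mathcal A_z$. Conditions (E) and (O) involving an arm with a one-point menu are then redundant, and we drop them. Join two arms if a remaining condition relates them, and let $r(z)$ be a fixed representative of the component of $z$.

Arms in one component share a menu. For each $z$, either $g(z)=g(r(z))$ throughout $\mathcal G$, or $g(z)$ and $g(r(z))$ are always opposite elements of a two-point menu of forced allocations. In the first case set $(L_av)_z=v_{r(z)}$. In the second set $(L_av)_z=v_{z_a}-v_{r(z)}$ for $a\in\mathcal A_z$, and zero for other $a$.

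No condition links different components, so each viable $g$ agrees at the representatives with a unique $g'\in\mathcal G$. The matrices send $x(g)$ to $x(g')$. Hence linear closure holds.

*Necessity.* Suppose linear closure holds. Fix $z$ with $|\mathcal A_z|\ge2$, and define $m(g)\in\mathbb R^{\mathcal A}$ by
$$m_a(g)=(L_ax_a(g))_z=\sum_sL_a(z,s)\,1\{g(s)=a\}.$$
This is a probability vector for viable $g$, and it equals the unit vector $e_{g(z)}$ for $g\in\mathcal G$.

Summing over $a$ gives $\sum_sL_{g(s)}(z,s)=1$ for all viable $g$. Varying one coordinate of $g$ shows that $L_a(z,s)$ has a common value $\omega_s$ for all $a\in\mathcal A_s$. Among arms whose menus have at least two elements, let $Z^+$ and $Z^-$ be those with $\omega_s>0$ and $\omega_s<0$. For viable $g$,
$$m(g)=m^0+\sum_{s\in Z^+}\omega_se_{g(s)}+\sum_{s\in Z^-}|\omega_s|\big(1_{\mathcal A_s}-e_{g(s)}\big),\tag{A.6}$$
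where
$$m^0=\sum_{s:|\mathcal A_s|=1}\omega_s1_{\mathcal A_s}-\sum_{s\in Z^-}|\omega_s|1_{\mathcal A_s}.$$
Given $a$, choose a viable $g$ that avoids $a$ on $Z^+$ and plays $a$ wherever possible on $Z^-$. Then $m^0_a=m_a(g)\ge0$. It follows that every allocation in the menu of an arm in $Z^-$ is forced.

All terms of (A.6) are nonnegative, so for $g\in\mathcal G$ each is a multiple of $e_{g(z)}$. Because $g(z)$ varies over $\mathcal G$, we get $m^0=0$. We also get that, throughout $\mathcal G$,
$$g(s)=g(z)\ \text{ for } s\in Z^+,\qquad \mathcal A_s\setminus\{g(s)\}=\{g(z)\}\ \text{ for } s\in Z^- .$$
These are conditions of kinds (E) and (O).

Now let $g$ be a viable path satisfying every condition (E) and (O) that holds throughout $\mathcal G$. Each term of (A.6) is a multiple of $e_{g(z)}$, so $m(g)=e_{g(z)}$. At arms with a one-point menu, the same equality follows directly from (1). Hence $L_ax_a(g)=x_a(g)$ for all $a$. By (1), $x(g)$ is a convex combination of the vectors $x(g')$ with $g'\in\mathcal G$. Therefore $g\in\mathcal G$. ∎

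## B Restrictions

### B.1 Pooled Offers and Monotone Games

**Proof of Proposition 1.** (i) Choose a representative $r(z)$ in each level set of $\tau$, and let $(L_cv)_z=v_{r(z)}$. Neutral paths in the model are constant on level sets, so these matrices fix them. Any type $t$ is sent to the neutral type with schedule $Y^t$ and path $D^t\circ r$, which belongs to the model.

(ii) The joint best-response map is nondecreasing in offers and actions. Iterating it from the smallest allocation reaches the least equilibrium, and iterating it from the largest reaches the greatest. Every path is therefore nondecreasing in $z$.

Let $\underline z_{-i}$ be the smallest offers to the other members. The difference $D_i^t(z)-D_i^t(z_i,\underline z_{-i})$ is nonnegative for all types and zero for neutral ones. Its mean is determined by the data, so it is zero for every viable type. Thus a viable $t$ has $D_i^t$ equal to a nondecreasing function of $z_i$ alone, and $\varphi(t)\in\mathcal T^*$. Take $L_c=I$. ∎

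### B.2 Models of a Couple

**Proof of Proposition 2.**

*Closed and irrelevant entries.* Every neutral type satisfies SUP and SUB, which gives the first row. Example 1 treats SYM with SUP.

Now impose IOR, SYM and SUB, with or without MON. Neutral spouses act alike in arms $00$ and $11$, so viable spouses do too. Under SUB, playing $00$ or $11$ makes both best responses in that arm constant. By IOR, these two arms determine all best responses. Every viable type is therefore neutral, and linear closure holds with $L_c=I$. Closure fails for the couple with $B_i=1-a_{-i}$.

*Average effects under MON and IOR.* We follow the argument of Bai et al. (2024). Take a neutral law and any other law in the model with the same data. A neutral couple that plays $a$ in some arm also plays $a$ in arm $z=a$. The two laws agree on the joint probabilities of $Y(a)$ and of playing $a$ in that arm. For all other neutral couples, $Y(a)$ is never observed and can be redrawn to match the other law's marginal. Doing so for each $a$ matches all average effects.

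*Remaining claims.* In Table 2, a tuple lists a couple's allocations in arms $(00,10,01,11)$. A star means that the observed $Y_1$ is one, and all other observed outcomes are zero. Couples within a population have equal weight. Comparing each arm shows that the two populations in a row generate the same data.

| | Neutral population | Alternative population |
|---|---|---|
| 1 | $(00^*,10,01,11)$, $(11,01,10,00^*)$, $(00,00,00,00)$, $(11,11,11,11)$ | $(00,10,01,11)$, $(11,01,10,00)$, $(00^*,11,11,00^*)$, $(11,00,00,11)$ |
| 2 | $(11^*,10,01,00^*)$, $(00^*,11,11,11)$, $(00,00,00,00)$ | $(11^*,10,01,00)$, $(00^*,11,11,00^*)$, $(00,00,00,11)$ |
| 3 | $(00,10,01,11)$, $(00,01,10,11)$ | $(00,10,10,11)$, $(00,01,01,11)$ |
| 4 | $(00^*,10,01,11^*)$, $(00,00,00,00)$, $(11,11,11,11)$ | $(00^*,10,01,11)$, $(00,00,00,11^*)$, $(11,11,11,00)$ |

*Table 2. Observationally equivalent populations.*

In alternatives 1, 2 and 4, couples that play only $00$ and $11$ are coordinating, and the others are neutral. In alternative 3, $B_i=0$ in arm $00$, $B_i=1$ in arm $11$, and $B_i=1-a_{-i}$ otherwise. In every alternative, set $Y_1(01)=1$ for couples that never play $01$, and set all other unobserved outcomes to zero.

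*Row 1* satisfies IOR, SYM and SUP, and its alternative has $\mathrm{AIE}=1/4$. Under IOR and SSN, a path that plays the same allocation in two opposite arms is constant. Neither $00^*$ nor $01$ appears in all arms, so the two appearances of each belong to different couples. Thus $\mathbb EY_1(00)\ge1/2\ge\mathbb EY_1(01)$, and $\mathrm{AIE}\le0$.

*Row 2* satisfies MON, SYM and SUP, and its alternative has $\mathrm{AIE}=1/3$. Impose MON and SSN. A couple showing $11^*$ in arm $00$ plays $10$ or $11$ in arm $10$. It must play $10$, since no star appears in that arm. Likewise, a couple showing $00^*$ in arm $11$ plays $00$ or $10$ in arm $10$, and hence plays $10$.

These three events each have probability $1/3$, so they coincide. Consequently no couple shows $00^*$ in both arm $00$ and arm $11$. Thus $\mathbb EY_1(00)\ge2/3\ge\mathbb EY_1(01)$, and $\mathrm{AIE}\le0$.

*Row 3* satisfies SYM, MON and SUB, and its alternative has $\mathrm{AIE}=1/2$. Under SYM and SSN, every couple plays $01$ in one of the two middle arms and plays $00$ in the first. Hence $\mathrm{AIE}=0$.

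*Row 4*, a household version of the phenomenon in Kamat (2019), satisfies MON, IOR, SYM and SUP. Its alternative has $\mathbb P(Y_1(00)=Y_1(11)=1)=0$. Impose MON, IOR and SSN. Spouses act alike in arms $00$ and $11$, so each path is constant or equals $(00,10,01,11)$. The latter has probability $1/3$ and must account for both starred cells. Hence $\mathbb P(Y_1(00)=Y_1(11)=1)\ge1/3$.

These rows cover all remaining entries except the three that impose SUB without SYM. For those, relabel $(z_2,a_2)$ as $(1-z_2,1-a_2)$ in rows 1, 2 and 4. This preserves MON, IOR and SSN, exchanges SUP with SUB, and reverses the sign of the AIE. ∎
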